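# On the leading-order mean-field error of the Friedkin–Johnsen model over random graphs with partially stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distance between the final opinions of the Friedkin–Johnsen (FJ) model over a random graph with independent links and those over the expected graph, for the worst initial opinion vector of unit norm. Wang, Xing and Johansson bounded this distance from above and asked for a more accurate estimate. Let $\delta$ be the minimum expected degree, $\psi_*$ the largest link probability, and $\lambda$ the smallest eigenvalue of the expected Laplacian grounded by the stubbornness, which may vary between agents. If $\delta\ge 8\log n$ and $\lambda\delta\ge 8\psi_*\log n$, we prove a bound whose main term has no logarithmic factor. If $\delta\gg\log n$ and $\lambda\gg\psi_*\log n$, the distance equals the value of an explicit concave program, up to an error negligible against that main term. This gives the exact leading constant for two-community stochastic block models with fixed proportions, fixed stubbornness, and link probabilities of a common order $\gg\log n/n$ that stay away from one. For Erdős–Rényi graphs in this range with common stubbornness $\theta$, the constant has a phase transition at $\theta=1/\sqrt2$.

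## I. Introduction

In the FJ model [2], each agent repeatedly averages its neighbors' opinions with its own initial opinion. The weight of the initial opinion is the agent's stubbornness. The final opinions are $P\mathbf x(0)$, where the matrix $P$ depends on the network [3]. When only a random graph model of the network is known, it is natural to predict them by $\bar P\mathbf x(0)$, computed over the expected graph. The worst-case error of this prediction is $\|P-\bar P\|$.

Wang, Xing and Johansson [1] bounded this error when one community has stubbornness $\theta$ and the other agents have none. They require each non-stubborn agent to have more than $8\log n$ stubborn neighbors in expectation. Their main bound carries a factor $\sqrt{\log n}$ and diverges as $\theta\to0$ or $\theta\to1$. Their simulations suggest the rate $n^{-1/2}$ for dense block models, and they leave a more accurate estimate open. Similar upper bounds were obtained earlier for gossip dynamics with totally stubborn agents [4]. Convergence to a mean-field limit is also known for expected final opinions on Erdős–Rényi graphs [5], for related dynamics on directed networks with communities [6], and for PageRank [7]. To our knowledge, the leading term of $\|P-\bar P\|$ has not been determined before.

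The main contribution is to identify this term. For arbitrary link probabilities and stubbornness with $\delta\gg\log n$ and $\lambda\gg\psi_*\log n$, Theorem 2 shows that $\|P-\bar P\|=\rho+o(\mu)$ in probability. Here $\rho$ is deterministic and $\mu$ is an explicit scale. For balanced models $\rho$ has the order of $\mu$, so $\|P-\bar P\|/\rho\to1$ (Corollary 1). For the block models described in the abstract, $\rho$ reduces to a minimization in one variable (Corollary 2).

Along the way we prove a finite-$n$ bound, valid when $\delta\ge8\log n$ and $\lambda\delta\ge8\psi_*\log n$ (Theorem 1). Up to an absolute constant, the main bound of [1] is improved by a factor of at least $\sqrt{\log n/\theta}$ throughout its range (Remark 2). An example shows that the logarithmic correction in Theorem 1 is necessary (Proposition 1).

Several tools come from elsewhere. Normalizing by the expected Laplacian is the device of spectral sparsification [8]. The program defining $\rho$ is a density-matrix form of Lehner's formula [9]; see [10], [11]. That such formulas describe the norms of random matrices is the subject of [12]–[14]. Lemma 5 is a result of this type, adapted to Bernoulli links and to degrees just above $\log n$. We prove it in full with creation and annihilation operators, a Fock-space approach developed for matrix concentration in [15], and we claim no priority for it as an abstract matrix inequality.

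Section II collects preliminaries and Section III formulates the problem. Section IV contains the main results, Section V treats examples, and Section VI concludes.

**Notation.** Vectors are bold, and $\mathbf e_i$ is the $i$th unit vector. The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace norm is $\|\cdot\|_1$. A *density matrix* is a positive semidefinite matrix of trace one. For a random vector, $\Sigma(\mathbf x)=\mathbb E[\mathbf x\mathbf x^\top]$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $a\gg b$ if $a/b\to\infty$, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Throughout, $n\ge3$.

## II. Preliminaries

### A. Graphs and random graph model

Let $\mathcal V=[n]$, and let $\Psi=[\psi_{ij}]\in[0,1]^{n\times n}$ be symmetric with zero diagonal. In the model $\mathrm{RG}(\mathcal V,\Psi)$, each pair $e=\{i,j\}$ is a link with probability $\psi_e=\psi_{ij}$, independently of the other pairs. The adjacency matrix is $A=[a_{ij}]$, the degree matrix is $D$, and $L=D-A$. Put
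$$\xi_e=a_e-\psi_e,\qquad s_e=\psi_e(1-\psi_e).$$
The expected graph has weight matrix $\Psi$, degrees $\bar d_i>0$, degree matrix $\bar D$, and Laplacian $\bar L=\bar D-\Psi$. Let $\bar W=\bar D^{-1}\Psi$ and $\|\mathbf u\|_{\bar D}^2=\sum_i\bar d_iu_i^2$.

### B. FJ model

Let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ with $\theta_i\in[0,1)$. The dynamics is
$$\mathbf x(t+1)=(I-\Theta)D^{-1}A\mathbf x(t)+\Theta\mathbf x(0).$$
Define $M=(I-\Theta)^{-1}D-A$. This matrix is positive definite exactly when all degrees are positive and every component contains an agent with $\theta_i>0$.

**Lemma 1** ([3]). *If $M\succ0$, then $\mathbf x(t)\to\mathbf x(\infty)=P\mathbf x(0)$, where $P=M^{-1}(I-\Theta)^{-1}\Theta D$ is stochastic.*

The objects $\bar M$, $\bar P$ and $\bar{\mathbf x}(\infty)$ are defined in the same way over the expected graph. Probability statements about $P$ include the assertion that $M\succ0$.

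### C. Concentration inequalities

**Lemma 2** (Matrix Chernoff [16]). *Let $\Phi$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $U$, with $\mathbb E\Phi=I$. For $0<t<1$,*
$$\mathbb P(\lambda_{\min}(\Phi)\le t)\le ne^{-(1-t+t\log t)/U},\qquad \mathbb P(\|\Phi-I\|\ge t)\le2ne^{-t^2/(3U)}.$$

**Lemma 3** ([17]). *Let $X$ be a sum of independent centered random matrices of norm at most $U$. Then*
$$\mathrm{Var}\|X\|\le2\max_{\|\mathbf x\|=\|\mathbf y\|=1}\mathbb E(\mathbf y^\top X\mathbf x)^2+8U\,\mathbb E\|X\|.$$

### D. Fidelity

The fidelity of two positive semidefinite matrices is
$$\phi(Q,S)=\|Q^{1/2}S^{1/2}\|_1=\max\left\{\mathrm{tr}\,B:\begin{pmatrix}Q&B\\B^\top&S\end{pmatrix}\succeq0\right\};$$
see [19, Ch. 3]. It is jointly concave, monotone, invariant under simultaneous orthogonal conjugation, and additive over common diagonal blocks. Moreover,
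$$|\mathbb E\,\mathbf x^\top\mathbf y|\le\phi(\Sigma(\mathbf x),\Sigma(\mathbf y)),\qquad\phi(Q,S)\le\sqrt{\mathrm{tr}Q\;\mathrm{tr}S},\tag{1}$$
with equality in the second bound when $Q$ and $S$ are proportional. The Powers–Størmer inequality $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_1$ gives
$$\phi(Q,S')\le\phi(Q,S)+\sqrt{\mathrm{tr}Q\;\|S-S'\|_1}.\tag{2}$$

## III. Problem formulation

Let $N=\bar L+\Theta\bar D$ be the grounded expected Laplacian. The results involve the following parameters:

- $\delta=\min_i\bar d_i$, $\ \psi_*=\max_{i,j}\psi_{ij}$, $\ \theta_0=\min_i\theta_i$ and $\Lambda=\max_i\theta_i\bar d_i$;
- $\lambda=\lambda_{\min}(N)$, assumed positive, which measures how firmly the network is tied to its stubborn agents;
- the derived quantities
$$\omega=\frac{\psi_*}{\lambda},\qquad \mu=(1-\theta_0)\sqrt{\frac{\Lambda}{\lambda\delta}},\qquad \eta=\Big(\frac1\delta+\omega\Big)\log n.$$

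**Assumption 1.** $\delta\ge8\log n$ and $\lambda\delta\ge8\psi_*\log n$.

This assumption does not require non-stubborn agents to have stubborn neighbors.

Since $\bar P=\Theta+(I-\Theta)\bar W\bar P$, we have $M\bar P=(I-\Theta)^{-1}\Theta D-(A-D\bar W)\bar P$. Hence, whenever $M\succ0$,
$$P-\bar P=M^{-1}F,\qquad F:=(A-D\bar W)\bar P.\tag{3}$$
The matrix $F$ is linear in the links and has mean zero. The first-order approximation of $P-\bar P$ is $Y:=\bar M^{-1}F$.

For a random $n\times n$ matrix $X$, define
$$\rho(X)=\max_{Q_1,Q_2}\Big\{\phi\big(Q_1,\mathbb E[XQ_2X^\top]\big)+\phi\big(Q_2,\mathbb E[X^\top Q_1X]\big)\Big\},\tag{4}$$
where the maximum is over density matrices. Set $\rho:=\rho(Y)$. By Section II-D, $\rho$ is the value of a semidefinite program whose data depend only on $\Psi$ and $\Theta$.

**Problem.** Determine, to leading order, the smallest $\epsilon$ such that $\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|\le\epsilon\|\mathbf x(0)\|$ for all $\mathbf x(0)$. This number is $\|P-\bar P\|$.

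## IV. Main results

We first compare $M$ with $\bar M$. We then estimate the norm of a general linear function of the links and apply the estimate to $F$.

### A. Comparison of $M$ with $\bar M$

We have $N\preceq\bar M$. Also $\theta_0\bar L\preceq2\Theta\bar D$, and therefore
$$N\preceq(1-\theta_0)\bar L+3\Theta\bar D\preceq3(1-\theta_0)\bar M.\tag{5}$$
Let $\Phi=\bar M^{-1/2}M\bar M^{-1/2}$.

**Lemma 4.** *Under Assumption 1, $\Phi\succeq I/16$ with probability at least $1-n^{-1/2}$. If $\eta\le1/100$, then $\|\Phi^{-1}-I\|\le7\sqrt\eta$ with probability at least $1-2/n$.*

*Proof.* Write $M=\sum_ea_eM_e$, where for $e=\{i,j\}$
$$M_e=\frac{\mathbf e_i\mathbf e_i^\top}{1-\theta_i}+\frac{\mathbf e_j\mathbf e_j^\top}{1-\theta_j}-\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top\succeq0.$$
With $\mathsf D=(I-\Theta)^{-1}\bar D$,
$$\bar M^{-1}=\mathsf D^{-1}+\mathsf D^{-1}\Psi\mathsf D^{-1}+\mathsf D^{-1}\Psi\bar M^{-1}\Psi\mathsf D^{-1}.$$
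Since $\psi_{ii}=0$ and $\|\Psi\mathbf e_i\|^2\le\psi_*\bar d_i$, this gives $[\bar M^{-1}]_{ii}\le(1-\theta_i)(1+\omega)/\bar d_i$. The entries of $\bar M^{-1}$ are nonnegative, because $\bar M$ is positive definite with nonpositive off-diagonal entries. Thus
$$\|\bar M^{-1/2}M_e\bar M^{-1/2}\|\le\mathrm{tr}(\bar M^{-1}M_e)\le U:=2(1+\omega)/\delta.$$

Assumption 1 gives $U\le1/(2\log n)$. For $t=1/16$ we have $1-t+t\log t>3/4$, so Lemma 2 proves the first claim.

If $\eta\le1/100$, then $U\log n\le2\eta$. Lemma 2 with $t=\sqrt{12\eta}<1/2$ gives $\|\Phi-I\|\le t$ with probability at least $1-2/n$. On this event $\|\Phi^{-1}-I\|\le2t$. ∎

### B. Norm of a linear function of the links

Let $X=\sum_e\xi_eX_e$ with deterministic $X_e\in\mathbb R^{n\times n}$. Pairs with $s_e=0$ are omitted. Define
$$\sigma(X)^2=\max\big\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\big\},\qquad v(X)=\max_{\sum c_e^2\le1}\Big\|\sum_ec_e\sqrt{s_e}X_e\Big\|_F.$$
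For an integer $\ell\ge1$, let $R_\ell(X)$ be the maximum of $\|\sum_ec_eX_e\|$ over coefficients $|c_e|\le1$ of which at most $\ell$ are nonzero.

**Lemma 5.** *Write $\sigma,v,R_\ell$ for these parameters, and put $\tau_\ell=\rho(X)+5v\sqrt\ell+R_\ell$.*

*(i) $\sigma\le\rho(X)\le2\sigma$.*

*(ii) $\mathbb E\|X\|^{2\ell}\le n\tau_\ell^{2\ell}$. Hence $\mathbb P(\|X\|>n^{1/\ell}\tau_\ell)\le1/n$.*

*(iii) Let $n\to\infty$. If $\sigma=O(1)$ and $v\sqrt\ell+R_\ell\to0$ for some $\ell\gg\log n$, then $\|X\|-\rho(X)\to0$ in probability.*

*Proof.* By (1), each term in (4) is at most $\sigma$. Suppose that $\sigma^2=\|\mathbb EX^\top X\|$; the other case is symmetric. Let $Q_2$ project onto a top eigenvector of $\mathbb EX^\top X$, and take $Q_1$ proportional to $\mathbb E[XQ_2X^\top]$. The first term in (4) then equals $\sigma$, which proves (i).

For the remaining parts, put
$$\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}=\sum_e\xi_e\hat X_e,\qquad H_e=\sqrt{s_e}\hat X_e,\qquad\mathcal S(Q)=\sum_eH_eQH_e.$$
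Then
$$\rho(X)=2\max\{\phi(Q,\mathcal S(Q)):Q\text{ a }2n\times2n\text{ density matrix}\}.\tag{6}$$
Indeed, the objective is concave and invariant under conjugation by $\mathrm{diag}(I,-I)$, so we may take $Q=\mathrm{diag}(tQ_1,(1-t)Q_2)$. The objective is then $\sqrt{t(1-t)}$ times that of (4).

**Step 1: raising and lowering operators.** The products $\chi_{\mathcal I}=\prod_{e\in\mathcal I}\xi_e/\sqrt{s_e}$ form an orthonormal basis of the functions of the graph. Give $\mathbb R^{2n}$-valued functions the inner product $\langle\mathbf x,\mathbf y\rangle=\mathbb E\,\mathbf x^\top\mathbf y$. Let $\mathcal H_\ell$ consist of those that use only sets with $|\mathcal I|\le\ell$.

Define $b_e\chi_{\mathcal I}=\chi_{\mathcal I\setminus\{e\}}$ if $e\in\mathcal I$, and $b_e\chi_{\mathcal I}=0$ otherwise. Then
$$b_eb_{e'}^*=b_{e'}^*b_e+1_{\{e=e'\}}(I-2b_e^*b_e).\tag{7}$$
Since $\xi_e^2=s_e+(1-2\psi_e)\xi_e$, multiplication by $\hat X$ is the operator $T+T^*+J$, where
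$$T=\sum_eH_eb_e^*,\qquad J=\sum_e(1-2\psi_e)\hat X_eb_e^*b_e.$$
The operator $J$ multiplies the coefficient of $\chi_{\mathcal I}$ by $\sum_{e\in\mathcal I}(1-2\psi_e)\hat X_e$. Its norm on $\mathcal H_\ell$ is therefore at most $R_\ell$.

**Step 2: the second moment of $T\mathbf x$.** We claim that for $\mathbf x\in\mathcal H_\ell$,
$$\|\Sigma(T\mathbf x)-\mathcal S(\Sigma(\mathbf x))\|_1\le6\ell v^2\langle\mathbf x,\mathbf x\rangle.\tag{8}$$
Put $\mathbf x^e=b_e\mathbf x$, so that $\sum_e\langle\mathbf x^e,\mathbf x^e\rangle\le\ell\langle\mathbf x,\mathbf x\rangle$. Let $B$ be symmetric with $\|B\|\le1$. By (7),
$$\langle T\mathbf x,BT\mathbf x\rangle-\mathrm{tr}\big(B\mathcal S(\Sigma(\mathbf x))\big)=\sum_{e,e'}\langle H_e\mathbf x^{e'},BH_{e'}\mathbf x^e\rangle-2\sum_e\langle H_e\mathbf x^e,BH_e\mathbf x^e\rangle.$$
As $\|H_e\|^2\le2v^2$, the last term has modulus at most $4\ell v^2\langle\mathbf x,\mathbf x\rangle$.

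For the double sum, set $G_k=\sum_e[\mathbf x^e]_kH_e$. For every realization of the graph,
$$\Big|\sum_{e,e'}(H_e\mathbf x^{e'})^\top BH_{e'}\mathbf x^e\Big|=\Big|\sum_{j,k}(G_k\mathbf e_j)^\top BG_j\mathbf e_k\Big|\le\sum_k\|G_k\|_F^2\le2v^2\sum_e\|\mathbf x^e\|^2.$$
Taking expectations and maximizing over $B$ proves (8).

**Step 3: upper bound.** Let $\mathbf x\in\mathcal H_\ell$ with $\langle\mathbf x,\mathbf x\rangle=1$. By (1), (2), (6) and (8),
$$|\langle\mathbf x,\hat X\mathbf x\rangle|\le2\phi(\Sigma(\mathbf x),\Sigma(T\mathbf x))+R_\ell\le\tau_\ell.$$
So the compression of multiplication by $\hat X$ to $\mathcal H_\ell$ has norm at most $\tau_\ell$. Since $\hat X^j\mathbf e_i\in\mathcal H_\ell$ for $j\le\ell$,
$$2\,\mathbb E\|X\|^{2\ell}\le\sum_{i=1}^{2n}\mathbb E\|\hat X^\ell\mathbf e_i\|^2\le2n\tau_\ell^{2\ell}.$$
With Markov's inequality, this proves (ii).

Under the hypotheses of (iii), it follows that $\mathbb E\|X\|\le\rho(X)+o(1)$ and $\mathbb E\|X\|^4=O(1)$. Lemma 3 gives $\mathrm{Var}\|X\|\le2v^2+8R_1\mathbb E\|X\|\to0$. It remains to prove that $\mathbb E\|X\|\ge\rho(X)-o(1)$.

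**Step 4: a test vector.** Fix $\varepsilon>0$ and an integer $k\ge1$. Choose a density matrix $Q\succ0$ with $\phi(Q,\mathcal S(Q))\ge\rho(X)/2-\varepsilon$. Put
$$S=\mathcal S(Q)+\varepsilon^2Q,\qquad B=Q^{1/2}(Q^{1/2}SQ^{1/2})^{-1/2}Q^{1/2}.$$
Then $BSB=Q$ and $\mathrm{tr}(BS)=\phi(Q,S)$. Testing $\varepsilon^2BQB\preceq Q$ on a top eigenvector of $B$ gives $\|B\|\le1/\varepsilon$.

Let $\mathbf g_0,\dots,\mathbf g_k$ be independent centered Gaussian vectors with covariance $Q$, independent of the graph. Expectations now include these vectors. The bound (8) remains valid, by conditioning on them and averaging. Define
$$\mathbf x_0=\mathbf g_0,\qquad\mathbf x_{t+1}=B(T\mathbf x_t+\varepsilon\mathbf g_{t+1}),\qquad\mathbf x=(k+1)^{-1/2}\sum_{t=0}^k\mathbf x_t.$$

We have $\Sigma(\mathbf x_{t+1})-Q=B\big(\Sigma(T\mathbf x_t)-\mathcal S(Q)\big)B$. The map $\mathcal S$ multiplies the trace norm of a symmetric matrix by at most $\sigma^2$, as one sees by separating positive and negative parts. Since $v\to0$, induction on $t$ using (8) gives
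$$\|\Sigma(\mathbf x_t)-Q\|_1\to0,\qquad\|\Sigma(T\mathbf x_t)-\mathcal S(Q)\|_1\to0.$$
Consequently,
$$\langle\mathbf x_{t+1},T\mathbf x_t\rangle=\mathrm{tr}\big(B\Sigma(T\mathbf x_t)\big)=\phi(Q,S)-\varepsilon^2\mathrm{tr}(BQ)+o(1)\ge\rho(X)/2-2\varepsilon-o(1).$$

The vector $\mathbf x_t$ is a sum over $j\le t$ of terms that are linear in $\mathbf g_j$ and use only sets with $|\mathcal I|=t-j$. Hence the $\mathbf x_t$ are orthogonal, and $\langle\mathbf x_{t'},T\mathbf x_t\rangle=0$ unless $t'=t+1$. Since $R_k\to0$, we obtain
$$\mathbb E\|\mathbf x\|^2\to1,\qquad\langle\mathbf x,\hat X\mathbf x\rangle\ge\frac{k}{k+1}(\rho(X)-4\varepsilon)-o(1).\tag{9}$$

**Step 5: lower bound.** For a deterministic vector $\mathbf g$ and $1\le t\le k$,
$$(BT)^t\mathbf g=\sum_{e_1,\dots,e_t\text{ distinct}}\xi_{e_1}\cdots\xi_{e_t}\,B\hat X_{e_t}\cdots B\hat X_{e_1}\mathbf g.$$
We use the standard decoupling by random partition. Color the pairs independently and uniformly with $t$ colors, and let $\hat X^{(j)}$ be the part of $\hat X$ with color $j$. The displayed sum is $t^t$ times the average of $B\hat X^{(t)}\cdots B\hat X^{(1)}\mathbf g$ over the colorings.

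Given the colors, the $\hat X^{(j)}$ are independent, and Jensen's inequality gives $\mathbb E\|\hat X^{(j)}\|^4\le\mathbb E\|X\|^4=O(1)$. As $\mathbb E\|\mathbf g_j\|^4\le3$, it follows that $\mathbb E\|\mathbf x\|^4=O(1)$ for fixed $k$ and $\varepsilon$. Therefore
$$\langle\mathbf x,\hat X\mathbf x\rangle\le\mathbb E\|X\|\;\mathbb E\|\mathbf x\|^2+\sqrt{\mathrm{Var}\|X\|\;\mathbb E\|\mathbf x\|^4}=\mathbb E\|X\|+o(1).$$
Combine this with (9), and then let $k\to\infty$ and $\varepsilon\to0$. This proves (iii). ∎

### C. Parameters of the first-order term

Let $Z=\sqrt{\delta/\Lambda}\,N^{-1/2}F$. The next lemma is where the structure of the FJ model enters.

**Lemma 6.** *For every weighted graph with $\lambda>0$, we have $\|\bar P\|^2\le5\Lambda/\lambda$. Moreover,*
$$\sigma(Z)\lesssim\sqrt{1+\omega},\qquad v(Z)\lesssim\sqrt\omega,\qquad R_\ell(Z)\lesssim\sqrt{\ell/\delta}+\ell\sqrt{\omega(1+\omega)/\delta}.$$

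*Proof.* **Step 1: energy estimates.** For a unit vector $\mathbf x$, define
$$\tilde{\mathbf x}=\Lambda^{-1/2}\mathbf x,\quad\mathbf z=\bar P\tilde{\mathbf x},\quad\mathbf h=\bar W\mathbf z,\quad\mathbf f=\Theta^{1/2}(\tilde{\mathbf x}-\mathbf h),\quad\mathbf z'=\mathbf z-\mathbf h=\Theta^{1/2}\mathbf f.$$
Since $z_i=\theta_i\tilde x_i+(1-\theta_i)h_i$, convexity and the symmetry of $\Psi$ give
$$\sum_{i,j}\psi_{ij}(z_j-h_i)^2=\sum_i\bar d_i(z_i^2-h_i^2)\le\sum_i\theta_i\bar d_i(\tilde x_i^2-h_i^2)\le1-\sum_i\theta_i\bar d_ih_i^2.$$
Both $\sum_i\theta_i\bar d_i\tilde x_i^2$ and $\sum_i\theta_i\bar d_ih_i^2$ are thus at most one. Hence $\|\mathbf z'\|_{\bar D}\le\|\mathbf f\|_{\bar D}\le2$ and $\mathbf z^\top\Theta\bar D\mathbf z\le2$. Also,
$$2\mathbf z^\top\bar L\mathbf z=\sum_{i,j}\psi_{ij}(z_j-h_i)^2+\|\mathbf z'\|_{\bar D}^2\le5.$$
So $\mathbf z^\top N\mathbf z\le5$, which proves the first claim.

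For a unit vector $\mathbf y$, define $\mathbf u=N^{-1/2}\mathbf y$, $\mathbf g=\bar W\mathbf u$ and $\mathbf u'=\mathbf u-\mathbf g$. Then
$$\|\mathbf u'\|_{\bar D}^2=\mathbf u^\top\bar L\bar D^{-1}\bar L\mathbf u\le2\mathbf u^\top\bar L\mathbf u\le2.$$
Each row of $\bar W$ has squared norm at most $\psi_*/\delta$. Together these estimates give
$$|g_i|,\,|h_i|\lesssim\sqrt{\omega/\delta},\qquad|u_i'|,\,|z_i'|,\,|f_i|\lesssim\sqrt{1/\delta}.\tag{10}$$

**Step 2: factorized coefficients.** Suppose $X_e=U_eV_e^\top$, where $U_e$ and $V_e$ have at most three columns. Put $[U]_2=\|\sum_e\psi_eU_eU_e^\top\|^{1/2}$ and $[U]_\infty=\max_e\|U_e\|$, and likewise for $V$. Then
$$\sigma\le\max\{[U]_2[V]_\infty,[V]_2[U]_\infty\},\quad v\le\sqrt3\min\{[U]_2[V]_\infty,[V]_2[U]_\infty\},\quad R_\ell\le\ell[U]_\infty[V]_\infty.\tag{11}$$
The first and last bounds are immediate. For the second, write $\sum_ec_e\sqrt{s_e}U_eV_e^\top$ as the block row $(\sqrt{s_e}U_e)_e$ times the transpose of the block row $(c_eV_e)_e$. Bound the first factor in spectral norm and the second in Frobenius norm. The roles of $U$ and $V$ can be exchanged.

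For $e=\{i,j\}$ with $i<j$, put
$$\nabla_e\mathbf u=\big(u_i-u_j,\ \sqrt{\theta_i}u_i,\ \sqrt{\theta_j}u_j\big),\qquad\boldsymbol\zeta_e=(z_j-z_i,\ f_i,\ f_j).$$
The coefficient $Z_e$ of $\xi_e$ in $Z$ satisfies
$$\delta^{-1/2}\mathbf y^\top Z_e\mathbf x=u_i(z_j-h_i)+u_j(z_i-h_j)=\nabla_e\mathbf u\cdot\boldsymbol\zeta_e.\tag{12}$$
Here $\nabla_e\mathbf u$ is linear in $\mathbf y$ and $\boldsymbol\zeta_e$ is linear in $\mathbf x$, so (12) is a factorization of the above kind. We have
$$\sum_e\psi_e\|\nabla_e\mathbf u\|^2=\mathbf u^\top N\mathbf u=1,\qquad\sum_e\psi_e\|\boldsymbol\zeta_e\|^2=\mathbf z^\top\bar L\mathbf z+\|\mathbf f\|_{\bar D}^2\le7.$$
By (10), both $\|\nabla_e\mathbf u\|$ and $\|\boldsymbol\zeta_e\|$ are $\lesssim\sqrt{(1+\omega)/\delta}$. So (11) gives the bound on $\sigma(Z)$.

**Step 3: the bounds on $v$ and $R_\ell$.** Both parameters are subadditive. Split (12) as
$$\nabla_e\mathbf g\cdot\boldsymbol\zeta_e\;+\;(u_i'-u_j')(h_j-h_i)\;+\;(u_i'z_j'+u_j'z_i').$$

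In the first term, $[U]_\infty\lesssim\sqrt{\omega/\delta}$, $[V]_2\lesssim1$ and $[V]_\infty\lesssim\sqrt{(1+\omega)/\delta}$. In the second term, $[U]_\infty\lesssim\delta^{-1/2}$ and $[V]_\infty\lesssim\sqrt{\omega/\delta}$, while $[U]_2\le2$ because $\mathbf u'^\top\bar L\mathbf u'\le2\|\mathbf u'\|_{\bar D}^2$. After multiplication by $\sqrt\delta$, (11) shows that these two terms contribute $\lesssim\sqrt\omega$ to $v(Z)$ and $\lesssim\ell\sqrt{\omega(1+\omega)/\delta}$ to $R_\ell(Z)$.

A linear combination of the third terms with coefficients $c_e$ equals $\mathbf u'^\top\mathsf C\mathbf z'$, where $\mathsf C$ is the symmetric matrix with entries $c_e$. The maps $\mathbf y\mapsto\mathbf u'$ and $\mathbf x\mapsto\mathbf z'$ have norm $\lesssim\delta^{-1/2}$. After multiplication by $\sqrt\delta$, the combination therefore has Frobenius norm $\lesssim(\sum_ec_e^2/\delta)^{1/2}$. This contributes $\lesssim\sqrt{\ell/\delta}$ to $R_\ell(Z)$ and $\lesssim\sqrt{\psi_*/\delta}$ to $v(Z)$. Finally, $\lambda\le\min_iN_{ii}\le2\delta$, so $\psi_*/\delta\le2\omega$. ∎

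### D. Probability bound and leading term for $\|P-\bar P\|$

**Theorem 1.** *Under Assumption 1, with probability at least $1-2n^{-1/2}$,*
$$\|\mathbf x(\infty)-\bar{\mathbf x}(\infty)\|\le C\mu\big(1+\sqrt{\omega\log n}\big)\|\mathbf x(0)\|\qquad\text{for all }\mathbf x(0).$$

*Proof.* By (3),
$$P-\bar P=\sqrt{\Lambda/\delta}\;\bar M^{-1/2}\,\Phi^{-1}\,\bar M^{-1/2}N^{1/2}Z.$$
By (5), $\|\bar M^{-1/2}\|\,\|\bar M^{-1/2}N^{1/2}\|\le3(1-\theta_0)/\sqrt\lambda$. Hence
$$\|P-\bar P\|\le3\mu\|\Phi^{-1}\|\|Z\|,\qquad\|P-\bar P-Y\|\le3\mu\|\Phi^{-1}-I\|\|Z\|.\tag{13}$$

Take $\ell=\lceil\log n\rceil$. Assumption 1 gives $\ell(1+\omega)/\delta\lesssim1$. So Lemmas 5 and 6 yield, with probability at least $1-1/n$,
$$\|Z\|\lesssim1+\sqrt{\omega\log n}.\tag{14}$$
Lemma 4 gives $\|\Phi^{-1}\|\le16$ with probability at least $1-n^{-1/2}$, which completes the proof. ∎

The next theorem is the main result.

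**Theorem 2.** *The number $\rho=\rho(Y)$ satisfies $\rho\lesssim\mu\sqrt{1+\omega}$, and the following hold.*

*(i) If $\eta\le1/100$, then with probability at least $1-4/n$,*
$$\|P-\bar P\|\le\rho+C\eta^{1/3}\mu.$$

*(ii) Along any sequence of models with $n\to\infty$, $\delta\gg\log n$ and $\lambda\gg\psi_*\log n$,*
$$\frac{\|P-\bar P\|-\rho}{\mu}\longrightarrow0\qquad\text{in probability.}$$

*Proof.* By (5), $Y/\mu=KZ$ for a deterministic matrix $K$ with $\|K\|\le3$. Thus $Y/\mu$ satisfies the bounds of Lemma 6, and Lemma 5(i) bounds $\rho$.

Let $\eta\le1/100$, which implies Assumption 1. By Lemma 4, (13) and (14), with probability at least $1-3/n$,
$$\|P-\bar P-Y\|\lesssim\mu\sqrt\eta.$$

Now take $\ell=\lceil\eta^{-1/3}\log n\rceil$. Then $\ell(\delta^{-1}+\omega)\le2\eta^{2/3}$, so
$$v(Y/\mu)\sqrt\ell+R_\ell(Y/\mu)\lesssim\eta^{1/3},\qquad n^{1/\ell}-1\lesssim\eta^{1/3}.$$
Lemma 5(ii), applied to $Y/\mu$, proves (i).

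The hypotheses of (ii) say that $\eta\to0$. Then $\ell\gg\log n$, and Lemma 5(iii) gives $(\|Y\|-\rho)/\mu\to0$ in probability. This proves (ii). ∎

**Remark 1.** The error in Theorem 2 is measured against $\mu$. It is a relative error when $\rho\asymp\mu$, which we do not claim for all models. Corollary 1(ii) gives a sufficient condition.

### E. One partially stubborn community

Consider now the setting of [1], where $\theta_i=\theta\in(0,1)$ on $\mathcal V_s$ and $\theta_i=0$ on $\mathcal V_r=\mathcal V\setminus\mathcal V_s$. Thus $\theta_0=\theta$ if $\mathcal V_r$ is empty, and $\theta_0=0$ otherwise. Let $\bar d_i^s=\sum_{j\in\mathcal V_s}\psi_{ij}$, and define:

- $\delta^s$ and $\Delta^s$, the minimum and maximum of $\bar d_i$ over $\mathcal V_s$;
- $\delta^{rs}=\min_{i\in\mathcal V_r}\bar d_i^s$ and $\delta_0=\min\{\delta^s,\delta^{rs}\}$, with $\delta_0=\delta^s$ if $\mathcal V_r$ is empty;
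- $\delta_1$ and $\Delta_1$, the minimum and maximum of $\bar d_i^s$ over all agents.

Call a sequence of models *balanced* if $\Delta^s=O(\delta)$, $\Delta_1=O(\delta_1)$, and $\psi_*$ stays away from one.

**Corollary 1.** *(i) Let $\delta_0\ge c\log n$ with $c>8$, as assumed in [1]. For every $\theta\in(0,1)$, with probability at least $1-2n^{-1/2}-2n^{1-c/8}$,*
$$\|P-\bar P\|\lesssim(1-\theta_0)\sqrt{\frac{\Delta^s}{\delta_0\delta}}\left(1+\sqrt{\frac{\psi_*\log n}{\theta\delta_0}}\right).\tag{15}$$

*(ii) For balanced models with $\delta\gg\log n$ and $\theta\delta_1\gg\psi_*\log n$,*
$$\frac{\|P-\bar P\|}{\rho}\to1\ \text{ in probability},\qquad\rho\asymp\frac{1-\theta_0}{\sqrt{\delta_1}}.$$

*Proof.* Since $(a-b)^2+b^2\ge(a^2+b^2)/3$, a pair with a stubborn endpoint contributes at least $\theta\psi_e(u_i^2+u_j^2)/3$ to $\mathbf u^\top N\mathbf u$. Hence
$$\lambda\ge\theta\delta_0/3,\qquad\Lambda=\theta\Delta^s.\tag{16}$$

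(i) If $\theta\delta_0\delta\ge24\psi_*\log n$, then Assumption 1 holds and Theorem 1 gives (15).

Otherwise $\theta\le3/8$, and the right side of (15) is at least a constant times $\sqrt{\Delta^s/\delta_0}$. By the scalar Chernoff bounds, with probability at least $1-2n^{1-c/8}$, the counterparts of $\delta_0$ and $\Delta^s$ in the realized graph are at least $\delta_0/2$ and at most $2\Delta^s$. Apply (16) and the first claim of Lemma 6 to both graphs. This gives $\|P\|+\|\bar P\|\lesssim\sqrt{\Delta^s/\delta_0}$.

(ii) As $\delta_0\ge\delta_1$, (16) gives $\eta\to0$ and $\mu=O((1-\theta_0)/\sqrt{\delta_1})$. By Theorem 2 and Lemma 5(i), it suffices to prove a matching lower bound on $\sigma(Y)$.

Let $\mathbf y$ be a unit eigenvector of $\bar M$ for its smallest eigenvalue $\lambda'$. We have
$$\lambda'\le2\theta\Delta_1/(1-\theta_0).$$
To see this, test $\bar M$ on the all-ones vector if $\mathcal V_r$ is empty or $\theta\le1/2$, and on the indicator of $\mathcal V_r$ otherwise.

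Put $\mathbf u=\bar M^{-1}\mathbf y=\mathbf y/\lambda'$. For a unit vector $\mathbf x$, put $\mathbf h=\bar W\bar P\mathbf x$. The coefficient $Y_e$ of $\xi_e$ in $Y$ satisfies
$$\mathbf y^\top Y_e\mathbf x=\theta_ju_ix_j+\theta_iu_jx_i-\big[(u_i-u_j)(h_i-h_j)+\theta_ju_ih_j+\theta_iu_jh_i\big].$$
By (10), rescaled by $\sqrt\Lambda$, the bracket has modulus $\lesssim\sqrt{\Lambda\omega/\delta}\,\|\nabla_e\mathbf u\|$, uniformly in $\mathbf x$. By (5), $\mathbf u^\top N\mathbf u\le9(1-\theta_0)^2/\lambda$. The triangle inequality now gives
$$\sigma(Y)\ge\Big(\sum_es_e\|Y_e^\top\mathbf y\|^2\Big)^{1/2}\ge\frac{\theta\sqrt{(1-\psi_*)\delta_1}}{\lambda'}-C\mu\sqrt\omega.$$
The first term is at least of order $(1-\theta_0)/\sqrt{\delta_1}$, and $\omega\to0$. ∎

**Remark 2.** Let $\Delta=\max_i\bar d_i$. The bounds in Theorems 1 and 2 of [1] are both at least $4\Delta^s\sqrt{\Delta\log n}/(\theta\delta_0^2)$. The right side of (15) is $\lesssim\sqrt{\Delta^s/(\theta\delta_0\delta)}$. Up to an absolute constant, the gain is therefore at least
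$$\frac{\Delta^s}{\delta_0}\sqrt{\frac{\log n}{\theta}}.$$
The bound (15) does not involve $\Delta$ and stays bounded as $\theta\to1$. If all agents are stubborn, it tends to zero as $\theta\to1$, which is the behavior sought in [1].

**Remark 3.** Under the hypotheses of Corollary 1(ii), with $\mathcal V_r$ nonempty, $\|P-\bar P\|\to0$ in probability if and only if $\delta_1\to\infty$. For example, if $\theta$ is fixed and $\psi_*\le1/\log n$, the expected number of stubborn neighbors may grow arbitrarily slowly. The logarithmic growth required in [1] is then unnecessary.

## V. Examples

Consider the stochastic block model with communities $\mathcal V_s,\mathcal V_r$ of sizes $n_s,n_r$. Two distinct agents in communities $k,l\in\{s,r\}$ are linked with probability $\pi_{kl}$. Assume the following.

- The stubbornness $\theta_s=\theta\in(0,1)$ is fixed, and $\theta_r=0$.
- Either $n_s/n$ converges in $(0,1)$, or $n_s=n$ and the index $r$ is dropped.
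- $[\pi_{kl}]=\kappa_n\Pi_0$, where $\Pi_0$ is fixed with entries in $(0,1)$, $\kappa_n\le1$, and $n\kappa_n\gg\log n$.

Define
$$m_k=\frac{\sum_ln_l\pi_{kl}}{1-\theta_k},\qquad\mathsf M=\mathrm{diag}(m_k)-\big[\sqrt{n_kn_l}\,\pi_{kl}\big],\qquad\nu_k=\pi_{ks}(1-\pi_{ks}),$$
$$\alpha_k=\nu_k/m_k^2,\qquad\beta=\big\|\mathrm{diag}(\sqrt{\nu_k})\,\mathsf M^{-1}\big\|^2.$$
The matrix $\mathsf M/(n\kappa_n)$ has a positive definite limit. Also $\beta\ge\nu_k/\mathsf M_{kk}^2>\alpha_k$.

**Corollary 2.** *For this model, $\|P-\bar P\|/\rho_{\rm SBM}\to1$ in probability, where*
$$\rho_{\rm SBM}^2=\theta^2\min_{t\ge\beta}f(t),\qquad f(t)=t\Big(n_s+\sum_k\frac{n_k\alpha_k}{t-\alpha_k}\Big).$$

*Proof.* Corollary 1(ii) applies, so it suffices to evaluate $\rho$. Let $E_k$ project onto the vectors supported on $\mathcal V_k$ with zero sum. Let $E_0$ project onto the vectors that are constant on each community.

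**Step 1: symmetry.** The matrix $\bar P$ annihilates vectors supported on $\mathcal V_r$ and maps the indicator of $\mathcal V_s$ to $\mathbf 1$. Since $(A-D\bar W)\mathbf 1=0$, we have $F=FE_s$.

The objective in (4) is concave and invariant under permutations within communities. We may therefore take $Q_1$ and $Q_2$ invariant. An invariant symmetric matrix is a combination of the $E_k$ plus a matrix acting on the range of $E_0$.

Only the $E_s$ component of $Q_2$ contributes, so $Q_2=E_s/(n_s-1)$ is optimal. The matrix $\mathbb E[Y^\top Q_1Y]$ is a multiple of $E_s$. With $\Xi=\mathbb EYY^\top$, this gives
$$\rho=\max_{Q_1}\left\{\frac{\phi(Q_1,\Xi)}{\sqrt{n_s-1}}+\sqrt{\mathrm{tr}(Q_1\Xi)}\right\}.\tag{17}$$

**Step 2: the matrix $\Xi$.** We have $\bar WE_s=-\varepsilon E_s$ with $\varepsilon=O(1/n)$. It follows that
$$F=\frac{\theta}{1+(1-\theta)\varepsilon}\big(A-\Psi+\varepsilon(D-\bar D)\big)E_s.$$
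The matrix $\mathbb E[(A-\Psi)E_s(A-\Psi)]$ has diagonal entries $n_s\nu_k+O(\kappa_n)$ on $\mathcal V_k$ and off-diagonal entries $O(\kappa_n/n)$. Also $\|\mathbb E(D-\bar D)^2\|=O(n\kappa_n)$. So, up to $o(n\kappa_n)$ in norm, $\mathbb EFF^\top$ is diagonal with entries $\theta^2n_s\nu_k$ on $\mathcal V_k$.

Up to $O(\kappa_n)$, the matrix $\bar M$ acts as $m_k$ on the range of $E_k$ and as $\mathsf M$ on the range of $E_0$. Hence the invariant matrix $\Xi$ has eigenvalue $(1+o(1))\theta^2n_s\alpha_k$ on the range of $E_k$. Its norm on the range of $E_0$ is $(1+o(1))\theta^2n_s\beta$.

Let $a_0^2$ and $a_k^2$ be the traces of the blocks of $Q_1$. The $E_0$ block has dimension at most two, so by (1) its contribution to the first term of (17) is negligible. Thus
$$\rho=(1+o(1))\,\theta\max_{a_0^2+\sum_ka_k^2=1}\Big\{\sum_ka_k\sqrt{n_k\alpha_k}+\sqrt{n_s\big(\beta a_0^2+\textstyle\sum_k\alpha_ka_k^2\big)}\Big\}.$$

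**Step 3: optimization.** For $t\ge\beta$, the Cauchy–Schwarz inequality bounds the square of the expression in braces by
$$\Big(n_s+\sum_k\frac{n_k\alpha_k}{t-\alpha_k}\Big)\Big(\beta a_0^2+t\sum_ka_k^2\Big)\le f(t).$$
At a minimizer $t$ we have $f'(t)=n_s-\sum_kn_k\alpha_k^2/(t-\alpha_k)^2\ge0$ and $(t-\beta)f'(t)=0$. Equality then holds throughout for
$$a_k=b\,\frac{\sqrt{n_k\alpha_k}}{t-\alpha_k},\qquad a_0^2=\frac{b^2f'(t)}{\beta},$$
where $b$ is chosen to normalize. ∎

**Example 1.** The first simulation of [1] has $n_s/n=0.1$, $\pi_{ss}=\pi_{rr}=0.3$, $\pi_{sr}=0.5$ and $\theta=0.5$. Here
$$\frac{\mathsf M}{n}=\begin{pmatrix}0.93&-0.15\\-0.15&0.05\end{pmatrix},\qquad n^2\alpha_s\approx0.228,\quad n^2\alpha_r\approx2.441,\quad n^2\beta\approx394.0.$$
The minimum is at $t=\beta$, and $\sqrt n\,\|P-\bar P\|$ converges in probability to approximately $3.23$. This proves the rate observed in that simulation. The bound of [1] for these parameters is about $7.2\times10^3\sqrt{\log n/n}$.

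**Example 2.** Let all agents have fixed stubbornness $\theta$ on an Erdős–Rényi graph whose link probability $p\gg\log n/n$ is bounded away from one. Then $\alpha=(1-\theta)^2(1-p)/(n^2p)$, $\beta=\alpha/\theta^2$ and $f(t)=nt^2/(t-\alpha)$. The minimizer is $\max\{2\alpha,\beta\}$, so in probability
$$\sqrt{\frac{np}{1-p}}\;\|P-\bar P\|\longrightarrow\begin{cases}\sqrt{\dfrac{1-\theta}{1+\theta}},&\theta\le1/\sqrt2,\\[2mm]2\theta(1-\theta),&\theta\ge1/\sqrt2.\end{cases}$$
The limit is strictly decreasing in $\theta$, as the third simulation of [1] suggests. The change of formula is analogous to the outlier transition of spiked covariance matrices [20].

The last example shows that the logarithmic term in Theorem 1 cannot be removed. Let $d$ be an integer with $1+8\log n\le d\le\sqrt n$ such that $2d$ divides $n$. Give all agents stubbornness $\theta\le1/2$, which may depend on $n$. Partition them into groups, each made of two cliques of size $d$. Links inside a clique have probability one, and links between the two cliques of a group have probability $\theta$. There are no other links. Then $\delta=d-1+\theta d$, $\lambda=\Lambda=\theta\delta$, $\mu\asymp d^{-1/2}$, and
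$$\mu\sqrt{\omega\log n}\asymp\sqrt{\log n/(\theta d^2)}.$$

**Proposition 1.** *For this model, with probability tending to one,*
$$\min\Big\{1,\sqrt{\log n/(\theta d^2)}\Big\}\lesssim\|P-\bar P\|.$$

*Proof.* The number $k$ of links between the two cliques of a group is binomial with mean $\bar k=\theta d^2$. We use the reverse Chernoff bound of [18]: if $\theta\le1/2$, $0<\varepsilon\le1/2$ and $\varepsilon^2\bar k\ge3$, then $\mathbb P(k\le(1-\varepsilon)\bar k)\ge e^{-9\varepsilon^2\bar k}$.

If $\bar k\ge\frac19\log n$, take $\varepsilon=\sqrt{\log n/(36\bar k)}$. Otherwise take $\varepsilon=1$ and use $\mathbb P(k=0)\ge e^{-2\bar k}$. In both cases $\mathbb P(k\le(1-\varepsilon)\bar k)\ge n^{-1/4}$ for large $n$. There are at least $\sqrt n/2$ independent groups. So, with probability tending to one, some group has $k\le(1-\varepsilon)\bar k$.

Let $\mathbf x$ equal $1$ and $-1$ on the two cliques of that group, and $0$ elsewhere. Put $\gamma=\theta/(1-\theta)$ and
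$$\varphi(k)=\frac{\mathbf x^\top L\mathbf x}{\mathbf x^\top D\mathbf x}=\frac{2k}{d(d-1)+k}.$$
Direct calculation gives $\bar P\mathbf x=\frac{\gamma}{\gamma+\varphi(\bar k)}\mathbf x$. As $M=L+\gamma D$, the Cauchy–Schwarz inequality gives
$$\mathbf x^\top DP\mathbf x=\gamma(D\mathbf x)^\top M^{-1}D\mathbf x\ge\frac{\gamma(\mathbf x^\top D\mathbf x)^2}{\mathbf x^\top M\mathbf x}=\frac{\gamma}{\gamma+\varphi(k)}\,\mathbf x^\top D\mathbf x.$$

All degrees lie in $[d-1,2d-1]$, so $\|D\mathbf x\|\|\mathbf x\|\le3\mathbf x^\top D\mathbf x$. Moreover $\theta\le\gamma\le2\theta$, $\varphi(\bar k)\le4\theta$ and $\varphi(\bar k)-\varphi(k)\ge\varepsilon\theta/2$. Therefore
$$3\|P-\bar P\|\ge\frac{\gamma}{\gamma+\varphi(k)}-\frac{\gamma}{\gamma+\varphi(\bar k)}\ge\frac{\varepsilon}{72}.\qquad∎$$

**Remark 4.** Let all agents have stubbornness $\theta$, with $\Delta=O(\delta)$ and $\delta\ge8\log n$. Theorem 1 gives $\|P-\bar P\|\to0$ in probability whenever $\theta\gg\log n/\delta^2$. Proposition 1 shows that this threshold is optimal in the worst case, for degrees up to order $\sqrt n$. The bound of [1] tends to zero only if $\theta\gg\sqrt{\log n/\delta}$.

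Taking $\theta=1/d$ in Proposition 1 gives $\rho=O(\mu)$ but $\|P-\bar P\|/\mu\to\infty$ in probability. So the condition $\lambda\gg\psi_*\log n$ cannot be dropped from Theorem 2(ii).

## VI. Conclusion

When $\delta\gg\log n$ and $\lambda\gg\psi_*\log n$, the worst-case mean-field error of the FJ model equals a deterministic quantity $\rho$ up to $o(\mu)$. For balanced models in this regime the approximation has vanishing relative error, and for the block models of Section V it is explicit. Under the weaker Assumption 1 we obtained an upper bound whose logarithmic correction is necessary. The absolute constants in the finite-$n$ bounds were not computed. The leading constant for degrees of exact order $\log n$, and the fluctuations around $\rho$, are not determined here.

## References

[1] L. Wang, Y. Xing, K. H. Johansson. On final opinions of the Friedkin-Johnsen model over random graphs with partially stubborn community. *IEEE CDC*, 2024. arXiv:2409.05063.

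[2] N. E. Friedkin, E. C. Johnsen. Social influence and opinions. *J. Math. Sociol.* 15, 1990.

[3] A. V. Proskurnikov, R. Tempo. A tutorial on modeling and analysis of dynamic social networks. Part I. *Annu. Rev. Control* 43, 2017.

[4] Y. Xing, K. H. Johansson. Concentration in gossip opinion dynamics over random graphs. arXiv:2301.05352.

[5] J. Gutiérrez-Ramírez, D. Salas, V. Verdugo. Mean-field concentration of opinion dynamics in random graphs. arXiv:2412.03207.

[6] P. Andreou, M. Olvera-Cravioto. Opinion dynamics on non-sparse networks with community structure. arXiv:2401.04598.

[7] K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova, A. Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057.

[8] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.

[9] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

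[10] B. Collins, Y. Yamagishi. A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

[11] D. Kunisky. Lehner's operator norm formulas, semidefinite programming, and spiked matrix models. arXiv:2606.14687.

[12] A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[13] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.

[14] A. S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

[15] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

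[17] T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.

[18] P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44, 2015.

[19] J. Watrous. *The Theory of Quantum Information.* Cambridge University Press, 2018.

[20] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
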